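\documentclass[12pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm,algorithmic,hyperref}

\newtheorem{theo}{Theorem}[section]
\newtheorem{defi}[theo]{Definition}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{coro}[theo]{Corollary}
\newtheorem{lemma}[theo]{Lemma}

\DeclareMathOperator{\Ker}{Ker}
\DeclareMathOperator{\Int}{Int}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\TC}{TC}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cM}{\mathcal{M}}

\title{Limits of Union-Find decoding for toric, expander\\ and hyperbolic codes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Union-Find decoder of Delfosse, Londe and Beverland corrects a number of errors that is a power of the distance $d$ for several classes of quantum LDPC codes.
We ask how large this power can be when the syndrome is perfect and, after a first common round, whole clusters may be grown in any order.
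For $D$-dimensional toric codes with qubits on $i$-cells, $2 \leq i \leq D-1$, and $X$ distance $d$, the best decoding radius is $\Theta(d^{i/(2i-1)})$.
Growing only the invalid clusters achieves it, and one error of this order defeats every growth order and every choice of correction inside the clusters.
On the same codes the original rule, which grows all clusters, has radius $\Theta(\sqrt d)$ and has no threshold for local stochastic noise.
For quantum expander codes built from random $(\Delta, 2\Delta)$-biregular graphs, with $\Delta$ even and large, the best exponent is $1/3 \pm O(1/\log \Delta)$.
We also prove weaker forms of polynomial loss for product codes with linear confinement and for hyperbolic codes with logarithmic injectivity radius.
\end{abstract}

\section{Introduction}

Quantum Low Density Parity Check (LDPC) codes need decoders that do not have to be redesigned for each new code.
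The Union-Find decoder is a natural candidate.
It grows clusters around the syndrome until each of them is valid, meaning that it can explain its own part of the syndrome, and it then returns a correction inside the clusters.
For the surface code, Delfosse and Nickerson proved that it corrects any error of weight less than half the distance $d$ \cite{DN}.

\medskip
In this work, we determine how much of this performance survives for higher-dimensional toric codes and for random quantum expander codes.
The decoding radius drops to a power of $d$ smaller than one.
This cannot be repaired by growing the clusters in a better order, or by choosing a better correction inside them.

\medskip
The decoder was extended to quantum LDPC codes by Delfosse, Londe and Beverland \cite{DLB}.
Their version grows all the clusters, valid or not, at every round.
By bounding the covering radius, which is the distance from the syndrome needed to reach a correction, they proved that it corrects $\Omega(\sqrt d)$ errors for toric codes, and $d^{\Omega(1)}$ errors for quantum expander codes \cite{LTZ} and hyperbolic codes \cite{GL}.
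They suggested exploring other growth rules, and they left open the existence of a threshold.

\medskip
Later work went around these guarantees.
Krishna, Livni Navon and Wootters noted that they are sublinear in $d$, and they designed a different reduction to erasures which handles $\Omega(d)$ errors for quantum expander codes \cite{KLW}.
Midha, Gopalakrishnan and Abanin remarked that growing a region until it is valid is costly in an expanding graph, and their decoder uses another stopping condition \cite{MGA}.
Yoshida, Lake and Yamasaki proved that the decoder of \cite{DN} has a threshold for the surface code \cite{YLY}.
The closest negative results that we know of are the Cantor-like chains of sublinear weight which defeat greedy and renormalization decoders of the surface code \cite{Wootton, YLY}.
The Union-Find decoder corrects these chains, so a different obstruction is needed.

\medskip
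We consider all the decoders that grow each syndrome node once, and then grow whole clusters one layer at a time, in any order, until all of them are valid.
The syndrome is assumed to be perfect.
For the toric code with qubits on $i$-cells, $2 \leq i \leq D-1$, whose $X$ distance is $d = L^i$, we construct an error of weight $O(d^{i/(2i-1)})$ on which all these decoders fail.
The final cluster contains no right correction, so even a minimum weight search inside the cluster fails.
We prove that this bound is attained by growing only the invalid clusters, which improves on the exponent $1/2$ of \cite{DLB}.
For the rule of \cite{DLB} itself, we show that $1/2$ is exact, and that there is no threshold for local stochastic noise.
For instance, the 4D toric code has distance $L^2$, the rule of \cite{DLB} corrects $\Theta(L)$ errors, and the best rule corrects $\Theta(L^{4/3})$ errors.

\medskip
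For quantum expander codes built from random $(\Delta, 2\Delta)$-biregular graphs, with $\Delta$ even and large, we prove that the best exponent is $1/3 \pm O(1/\log\Delta)$.
Here the rule of \cite{DLB} is already optimal up to the error term.
Two further results cover more codes with weaker conclusions.
For the hypergraph product of an LDPC code with itself, linear confinement forces a failure at weight $O(d^{1-\varepsilon})$, provided that every invalid cluster is grown at every round.
For hyperbolic codes with logarithmic injectivity radius and $2 \leq i \leq D-1$, some error of weight $O(d^{1-\varepsilon})$ makes at least half of the valid corrections wrong.

\medskip
Our main examples have two parts.
The first is a solid piece of a logical error, whose center is far from its syndrome.
It keeps a cluster invalid for many rounds.
The second is a thin wire attached to this piece, which runs through the rest of the logical error.
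The wire could be corrected at once, but it belongs to the same cluster, so it keeps growing.
It covers the rest of the logical error before the center of the piece is reached.

\medskip
Section~\ref{sec:background} fixes the notation and Section~\ref{sec:rules} defines the decoders.
The general construction is given in Section~\ref{sec:trap}.
Toric codes are treated in Section~\ref{sec:toric} and random quantum expander codes in Section~\ref{sec:expander}.
Section~\ref{sec:confinement} contains the results on confinement and on hyperbolic codes.

\section{Background and Notation} \label{sec:background}

\subsection{Graphs}

For a set $S$ of vertices of a graph $G$, we write $\cN(S)$ for the set of its neighbors and $B_G(S, r)$ for the set of vertices at distance at most $r$ from $S$.
The interior $\Int(S)$ consists of the vertices of $S$ that have no neighbor outside $S$.
We will use the following standard fact.

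\begin{lemma} \label{lemma:connect}
In a connected graph, assume that every vertex is within distance $r$ of a set $S$.
Then $S$ is contained in a connected set of at most $(2r+1)|S|$ vertices.
\end{lemma}

\begin{proof}
Joining the points of $S$ at distance at most $2r+1$ gives a connected graph on $S$.
Replace each edge of a spanning tree by a path with at most $2r$ inner vertices.
\end{proof}

\subsection{Quantum error correction}

We consider $X$ errors for a CSS code with parity-check matrices $H_X$ and $H_Z$, and we identify binary vectors with their supports.
The Tanner graph $T$ joins each $Z$ check to its qubits.
We assume that its degree is at most $\delta$ and that every qubit belongs to a check.
A set of qubits is {\em linked} if it is connected in the {\em qubit graph}, in which two qubits are adjacent when they share a check.

\medskip
The syndrome of an error $x$ is $\sigma(x) = H_Z x$.
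A correction $\tilde x$ with the same syndrome is {\em right} if $x + \tilde x$ is in the row space of $H_X$, and it is {\em wrong} otherwise.
Write $\langle x, z \rangle = |x \cap z| \bmod 2$.
Then $\tilde x$ is wrong if and only if $\langle x + \tilde x, z\rangle = 1$ for some $z \in \Ker H_X$.
Throughout, $d$ is the $X$ distance.
Constants in $O(\cdot)$ may depend on the family of codes, except in exponents of the form $O(1/\log\Delta)$, where they are absolute.

\subsection{Toric codes and hypergraph product codes}

The toric code $\TC(D,i)$ has its qubits on the $i$-cells and its $Z$ checks on the $(i-1)$-cells of the cubic cellulation of the $D$-torus of side $L$ \cite{Kitaev}.
The syndrome is the boundary map $\partial$, and $d = L^i$.
We always assume that $2 \leq i \leq D-1$ and that $L$ is large.

\medskip
Fix a set $I$ of $i$ directions.
The $i$-cells parallel to $I$ are partitioned, according to their coordinates in $I$, into $L^i$ {\em fibers}.
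Each fiber belongs to $\Ker H_X$, and a non-trivial logical $X$ error meets all the $L^i$ fibers of some $I$ \cite[Section 7.3]{DLB}.
An edge of $T$ moves the center of a cell by $1/2$ along one axis.
Hence a ball of radius $r$ in $T$ meets at most $(r+1)^i$ fibers of $I$.
Conversely, the distance in $T$ between two cells is at most a constant times the distance between their centers.

\medskip
Let $G$ be a bipartite graph without isolated vertices, with bit set $A$, check set $F$ and parity-check matrix $H \in \Z_2^{F \times A}$.
The hypergraph product of $G$ with itself \cite{TZ} has qubits $A^2 \cup F^2$, $Z$ checks $F \times A$ and $X$ generators $A \times F$.
The incidences are the edges of the Cartesian product $G \square G$.
The distance $d$ is the smaller of the distances of $\Ker H$ and $\Ker H^T$, and the roles of $A$ and $F$ can be exchanged.

\medskip
If $c \in \Ker H$ and $q \in c$, then
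\begin{equation} \label{eq:row}
\ell = c \times \{q\} \in \Ker H_Z, \qquad z = \{q\} \times c \in \Ker H_X, \qquad \langle \ell, z \rangle = 1 .
\end{equation}
The row $(A \cup F) \times \{q\}$ is a copy of $G$ in $T$ which contains all the checks of its qubits, and we identify it with $G$.
Projecting on the first coordinate gives $\dist_T(a, z) \geq \dist_G(a, q)$ for every bit $a$ of this row.

\section{Growth rules for the Union-Find decoder} \label{sec:rules}

Let $\sigma$ be the observed syndrome.
The decoder maintains a set $\cE$ of nodes of $T$, whose connected components are called {\em clusters}.
As in \cite{DLB}, a cluster $K$ is {\em valid} if $\sigma \cap K$ is the syndrome of an error inside $\Int(K)$.
A {\em valid correction} is an error inside $\Int(\cE)$ with syndrome $\sigma$.
One exists if and only if all the clusters are valid.

\begin{algorithm}
\caption{Union-Find decoder with an arbitrary growth rule}
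\begin{algorithmic}[1]
\STATE Set $\cE_0 = \sigma$ and $t = 0$.
\WHILE{$\cE_t$ has an invalid cluster}
\STATE Select some clusters of $\cE_t$, at least one of them invalid. If $t = 0$, select all.
\STATE Form $\cE_{t+1}$ by adding all the neighbors of the selected clusters, and increment $t$.
\ENDWHILE
\STATE Return a valid correction inside the final set $\cE = \cE_t$.
\end{algorithmic}
\end{algorithm}

A {\em rule} is any way of making the selections.
It may be random, and it may even depend on the error.
The {\em global rule} of \cite{DLB} selects all the clusters.
The {\em standard rule} selects exactly the invalid ones, as in \cite{DN}.
A rule is {\em synchronous} if it always selects every invalid cluster, so that these two rules are synchronous.
Growing the smallest invalid cluster first, after the initial round, is a rule which is not synchronous.

\begin{defi}
A rule {\em corrects} an error $x$ if every valid correction in the final set is right.
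The error $x$ {\em defeats} the rule if every valid correction in the final set is wrong.
The {\em decoding radius} of a rule is the largest $w$ such that it corrects all errors of weight at most $w$.
\end{defi}

A valid cluster may stop growing and restart when it is absorbed by another one.
The next lemma lets us ignore these pauses.

\begin{lemma} \label{lemma:persist}
Consider a synchronous rule and assume that $\cE_t$ has an invalid cluster.
For $s \leq t$, let $U_s$ be the union of the clusters of $\cE_s$ that lie in an invalid cluster of each of $\cE_s, \dots, \cE_t$.
Then $B_T(U_s, 1) \subseteq U_{s+1}$ for $s < t$.
Moreover, for all $s \leq t$, the set $\sigma \cap U_s$ is the syndrome of some error, but of no error inside $\Int(U_t)$.
\end{lemma}

\begin{proof}
The inclusion holds because the clusters of $U_s$ are invalid, hence selected.
The set $U_t$ is the union of the invalid clusters of $\cE_t$, so $\sigma \cap U_t$ is not the syndrome of an error inside $\Int(U_t)$.
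It is a syndrome because $\sigma$ and $\sigma \setminus U_t$ are syndromes.
A cluster of $\cE_s$ that lies in $U_{s+1}$ but not in $U_s$ is valid.
Therefore $\sigma \cap U_s$ and $\sigma \cap U_{s+1}$ differ by the syndrome of an error inside $\Int(U_t)$, and we conclude by downward induction on $s$.
\end{proof}

\section{Errors that defeat the decoder} \label{sec:trap}

We first show that any linked set of qubits can be made to lie in a single cluster after one round.

\begin{lemma} \label{lemma:wire}
Let $W$ be a non-empty linked set and let $y$ be an error with $\sigma(y) \subseteq \cN(W)$.
There exists $u \subseteq W$ such that $B_T(\sigma(y+u), 1)$ is connected and contains $W$.
\end{lemma}

\begin{proof}
Since $W$ is linked, we can choose checks $c_1, \dots, c_k$ covering $W$ with two properties.
Each $c_j$ acts on a qubit $q_j \in W$ that is in no earlier check.
For $j > 1$, it also shares a qubit of $W$ with an earlier check.
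Starting from $y$, for $j = 1, \dots, k$, flip $q_j$ if $c_j$ is satisfied.
This does not affect the earlier checks, so all the $c_j$ end up violated.
The set $W \cup \{c_1, \dots, c_k\}$ is connected, and every other violated check is adjacent to $W$.
\end{proof}

In the following proposition, $x_0$ is the solid piece and the sets $W_j$ are the wires.

\begin{prop} \label{prop:trap}
Let $\ell = x_0 + y_1 + \dots + y_m \in \Ker H_Z$ and $z \in \Ker H_X$ satisfy $\langle \ell, z \rangle = 1$.
Let $W_1, \dots, W_m$ be non-empty linked sets whose neighborhoods $\cN(W_j)$ are pairwise disjoint.
Assume that for some integer $r \geq 0$ and for all $j$,
$$
\sigma(y_j) \subseteq \cN(W_j), \qquad y_j \subseteq B_T(W_j, r), \qquad \dist_T(W_j, z) \geq r + 4 .
$$
Then some error of weight at most $|x_0| + \sum_j |W_j|$ defeats every synchronous rule.
If $m = 1$, it defeats every rule.
\end{prop}

\begin{proof}
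Lemma~\ref{lemma:wire}, applied to $W_j$ and $y_j$, provides $u_j \subseteq W_j$.
Let $\sigma_j = \sigma(y_j + u_j)$ and $x = x_0 + \sum_j u_j$.
Since $x + \ell = \sum_j (y_j + u_j)$, the syndrome $\sigma$ of $x$ is the disjoint union of the $\sigma_j$.
Each set $B_T(\sigma_j, 1)$ is connected and contains $W_j$, so that
\begin{equation} \label{eq:covered}
y_j + u_j \subseteq \Int(B_T(\sigma_j, r+2)) .
\end{equation}

Let us show that there are at most $r+2$ rounds.
If $m = 1$, there is a single cluster from the first round on.
Then $\cE_t = B_T(\sigma, t)$ for every rule, and the claim follows from Eq.~\eqref{eq:covered}.
For a synchronous rule and any $m$, assume that $\cE_{r+2}$ has an invalid cluster and apply Lemma~\ref{lemma:persist} with $t = r+2$.
The set $U_1$ either contains $B_T(\sigma_j, 1)$ or is disjoint from it, and $B_T(U_1, r+1) \subseteq U_t$.
By Eq.~\eqref{eq:covered}, $\sigma \cap U_1$ is the syndrome of an error inside $\Int(U_t)$, which is a contradiction.

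The final set is thus contained in $\bigcup_j B_T(W_j, r+3)$, which is disjoint from $z$.
This union also contains $x + \ell$, so $\langle x, z \rangle = \langle \ell, z \rangle = 1$.
Every valid correction $\tilde x$ has $\langle \tilde x, z \rangle = 0$, and therefore it is wrong.
\end{proof}

\section{Decoding radius of toric codes} \label{sec:toric}

This section establishes the following result.

\begin{theo} \label{theo:toric}
Consider the code $\TC(D,i)$ with $2 \leq i \leq D-1$ and $d = L^i$.
\begin{enumerate}
\item Some error of weight $O(d^{i/(2i-1)})$ defeats every rule.
\item The standard rule has decoding radius $\Theta(d^{i/(2i-1)})$.
\item The global rule has decoding radius $\Theta(\sqrt d)$, and some error of weight $O(\sqrt d)$ defeats it.
\end{enumerate}
\end{theo}

We denote by $\ell$ the logical error formed by the $L^i$ cells of a coordinate $i$-torus, and we index its cells by $a \in \Z_L^i$.
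We write $\|a\|$ for the $\ell^\infty$ distance from $a$ to $0$ in $\Z_L^i$.

\subsection{An error that defeats every rule}

\begin{proof}[Proof of Theorem~\ref{theo:toric}, item 1]
Let $b = \lceil L^{i/(2i-1)} \rceil$ and $h = ib + 2$.
Note that $h = o(L)$ because $i \geq 2$.
Split $\ell$ into the cube $x_0 = \{a : \|a\| < h\}$ and its complement $y_1$, which is linked.
Let $S$ be the set of cells $a \in y_1$ such that $\|a\| = h$, or such that all the coordinates of $a$, taken in $[0, L)$, are multiples of $b$.
Then $|S| = O(b^{i-1} + (L/b)^i)$.

From any cell of $y_1$, a path of at most $ib$ steps in $\ell$ leads to a cell whose coordinates are multiples of $b$.
Either this path stays in $y_1$, or it meets $\|a\| = h$ before leaving $y_1$.
By Lemma~\ref{lemma:connect}, there is a linked set $W_1$ with $S \subseteq W_1 \subseteq y_1$ and $|W_1| \leq (2ib+1)|S|$.

Let $z$ be the fiber through the cell $0$ and let $r = 2ib$.
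We have $\sigma(y_1) \subseteq \cN(S)$, $y_1 \subseteq B_T(W_1, r)$ and $\dist_T(W_1, z) \geq 2h = r+4$.
Proposition~\ref{prop:trap} gives an error of weight
$$
O\big(b^i + L^i / b^{i-1}\big) = O\big(L^{i^2/(2i-1)}\big)
$$
that defeats every rule.
\end{proof}

\subsection{Number of rounds}

The covering radius bounds the number of rounds of the global rule.
It does not directly apply to the standard rule, for which different parts of the syndrome grow for different times.
We use instead a filling lemma, proved by a discrete form of the deformation argument of Federer and Fleming \cite{FF}.

\begin{lemma} \label{lemma:fill}
There is an integer $C_0 \geq 3$, depending only on $D$, with the following property.
If $1 \leq r \leq L$ and $\zeta$ is an $(i-1)$-cycle with $|\zeta| < r^{i-1}$, then $\zeta = \partial y$ for some $y \subseteq B_T(\zeta, C_0 r)$.
\end{lemma}

\begin{proof}
On a cycle of length $L$, mark $\lfloor L/r \rfloor$ edges spaced at most $2r$ apart, and rotate the marks uniformly at random.
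A given edge is marked with probability at most $1/r$.
The unmarked edges form paths.
Let $h$ be the linear map that vanishes on edges and sends a vertex to the segment joining it to the first vertex of its path.
Then $\pi = 1 + \partial h + h \partial$ is a chain map that vanishes on unmarked edges.
Both maps move cells by $O(r)$.

The chain complex of the torus is the tensor product of $D$ such cycles.
Make independent choices in the $D$ directions and set
$$
\Pi = \pi_1 \otimes \dots \otimes \pi_D,
\qquad
P = \sum_{j=1}^D \pi_1 \otimes \dots \otimes \pi_{j-1} \otimes h_j \otimes 1 \otimes \dots \otimes 1 .
$$
A telescopic sum gives $1 + \Pi = \partial P + P \partial$.
The map $\Pi$ vanishes on an $(i-1)$-cell unless its $i-1$ edge factors are all marked, which has probability at most $r^{-(i-1)}$.
Hence $\Pi \zeta = 0$ for some choice of the marks, and we take $y = P\zeta$.
\end{proof}

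\begin{prop} \label{prop:rounds}
On an error $x$ of weight $1 \leq w < L^i/\delta$, a synchronous rule stops after $O(w^{1/i})$ rounds.
\end{prop}

\begin{proof}
Let $r \leq L$ be the least integer such that $r^i > \delta w$, and let $t = 4 C_0 r$.
Assume that $\cE_t$ has an invalid cluster and consider the sets $U_s$ of Lemma~\ref{lemma:persist}.
For $0 \leq s \leq t/2$, let $x_s$ be the set of qubits of $x$ that are adjacent to a check of $U_s$.
Inside $U_s$, the syndromes of $x_s$ and $x$ agree.
Thus
$$
\zeta_s = \sigma(x_s) + (\sigma \cap U_s)
$$
is contained in $U_{s+2} \setminus U_s$.
It is a cycle since it is a sum of two syndromes.

Each check of $\zeta_s$ is adjacent to a qubit of $x$ that has checks both inside and outside $U_s$.
A given qubit has this property for at most two values of $s$, so $\sum_s |\zeta_s| \leq 2\delta w$.
Hence some $s \leq t/2$ satisfies $|\zeta_s| \leq 4\delta w/t < r^{i-1}$.
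By Lemma~\ref{lemma:fill}, $\zeta_s = \sigma(y)$ with $y \subseteq U_{s+2+C_0 r}$.
Since $s + 3 + C_0 r \leq t$, the error $x_s + y$ lies inside $\Int(U_t)$.
Its syndrome is $\sigma \cap U_s$, contradicting Lemma~\ref{lemma:persist}.
\end{proof}

\subsection{Correctability bound for the standard rule}

We now show that a thin wire is the most efficient way of spreading a cluster.
The first paragraph of the proof adapts the counting argument of \cite{DN}.

\begin{prop} \label{prop:area}
Assume that the standard rule stops after $R \geq 1$ rounds on an error $x$ of weight $w$.
Then for each $I$ the final set meets $O(w R^{i-1})$ fibers.
\end{prop}

\begin{proof}
Call {\em event} a pair $(s, K)$ where $K$ is an invalid cluster of $\cE_s$.
The qubits of $x$ adjacent to a check of $K$ cannot all lie in $\Int(K)$, since they would form a correction for $K$.
Hence some edge of $T$ incident to $x$ has exactly one endpoint in $K$.
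Its other endpoint belongs to $\cE_{s+1} \setminus \cE_s$, so this edge is used by no other event.
There are therefore at most $\delta w$ events.

Fix a node $p$ of the final set.
Say that an integer $k$ is {\em occupied} once the current set contains a node at distance $k$ from $p$.
The distances from $p$ to the nodes of a cluster form an interval, so an event occupies at most two new values.
Each node of $\cE_0$ is an invalid cluster, so the values occupied initially can also be charged to distinct events.
We draw two consequences.

First, let $K$ be a final cluster containing $e_K \geq 1$ events, and take $p \in K$.
Counting only the values occupied by $K$ shows that $K \subseteq B_T(p, 3e_K)$.
If $K$ has diameter less than $4R$ in $T$, it meets at most
$(\min(3e_K, 4R) + 1)^i = O(e_K R^{i-1})$ fibers.
Together, these small clusters meet $O(wR^{i-1})$ fibers.

Second, let $p$ belong to a final cluster of diameter at least $4R$.
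Then all the values $0, \dots, 2R$ are eventually occupied.
Let $e$ be the number of events whose cluster is contained in $B_T(p, 2R)$.
At a given round, the clusters that are not contained in this ball have intervals that extend beyond $2R$.
Together they can occupy only one new value in $[0, 2R]$, the one just below the minimum of these intervals.
Hence $2R + 1 \leq 3e + R$, and $e \geq R/3$.

Choose a maximal set of nodes of the large clusters at pairwise distance greater than $4R$.
The balls of radius $2R$ around them are disjoint, so there are at most $3\delta w/R$ of them.
The balls of radius $4R$ around them cover the large clusters and meet at most $(3\delta w/R)(4R+1)^i = O(wR^{i-1})$ fibers.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:toric}, item 2]
Let $x$ have weight $w < L^i/\delta$ and assume that some valid correction $\tilde x$ is wrong.
Then $x + \tilde x$ meets all the fibers of some $I$.
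Propositions~\ref{prop:rounds} and~\ref{prop:area} give
$d \leq w + O(w \cdot w^{(i-1)/i})$,
that is $w = \Omega(d^{i/(2i-1)})$.
The upper bound is item 1.
\end{proof}

\subsection{The global rule}

The global rule also grows valid clusters, so the wire can be replaced by isolated errors.
Fix an integer $b \geq 2$ with $b = o(L)$, and cut $\Z_L$ into intervals of lengths between $b$ and $2b$.
This cuts $\ell$ into boxes.
Choose a central box, and let $Q$ be the block of $(4i+1)^i$ boxes centered on it.

\begin{lemma} \label{lemma:dust}
Any error $x$ consisting of $Q$ and of one cell in each other box defeats the global rule.
\end{lemma}

\begin{proof}
Each box outside $Q$ contains two adjacent cells, exactly one of which is in $x$.
Their common face is in $\sigma$, and it is within distance $4ib - 1$ of every cell of the box.
The error $x + \ell$ has syndrome $\sigma$ and lies outside $Q$, so there are at most $4ib$ rounds.
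Let $z$ be the fiber through a cell of the central box.
Every check of $\sigma$ is a face of a cell of $\ell \setminus Q$, and so it is at distance at least $2(2ib+1) - 1 > 4ib$ from $z$.
The final set is disjoint from $z$, whereas $\langle x, z \rangle = 1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:toric}, item 3]
The error of Lemma~\ref{lemma:dust} has weight $O(b^i + (L/b)^i)$, which is $O(\sqrt d)$ for $b = \lceil \sqrt L \rceil$.
The lower bound is due to \cite{DLB}.
It also follows from Proposition~\ref{prop:rounds}, since the final set meets at most $\delta w (R+1)^i = O(w^2)$ fibers.
\end{proof}

A random error $x$ is {\em local stochastic} with rate $p$ if $\Pr(S \subseteq x) \leq p^{|S|}$ for every set $S$ of qubits \cite{Gottesman}.

\begin{coro}
For every $p > 0$ and all large enough $L$, there is a local stochastic error with rate $p$ on $\TC(D,i)$ that defeats the global rule with probability one.
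\end{coro}

\begin{proof}
Fix $b$ with $2b^{-i} \leq p$.
In Lemma~\ref{lemma:dust}, choose the central box and the cell in each other box uniformly and independently.
Given $Q$, the probability that $S \subseteq x$ is at most $b^{-i|S \setminus Q|}$.
The size of $Q$ is bounded independently of $L$, and $Q$ meets $S$ with probability $O(|S|/L^i)$.
For large $L$, this gives $\Pr(S \subseteq x) \leq b^{-i|S|}(1 + |S|) \leq p^{|S|}$.
\end{proof}

\section{Decoding radius of quantum expander codes} \label{sec:expander}

Let $G$ be a uniformly random bipartite graph with $N$ bits of degree $\Delta$ and $N/2$ checks of degree $2\Delta$.
The degree $\Delta$ is a fixed, sufficiently large even integer, and $N \to \infty$.
We consider the hypergraph product of $G$ with itself.

\begin{theo} \label{theo:expander}
There is an absolute constant $C$ such that, with probability tending to one, the following statements hold.
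\begin{enumerate}
\item The global rule corrects every error of weight at most $d^{1/3 - C/\log \Delta}$.
\item Some error of weight at most $d^{1/3 + C/\log\Delta}$ defeats every rule.
\end{enumerate}
\end{theo}

\subsection{Expansion of random graphs}

We need two properties of $G$.
Both follow from first moment estimates in the style of Gallager \cite{Gallager}.

\begin{lemma} \label{lemma:random}
Let $\gamma = \Delta^{-5}$.
There exists $\eta > 0$ such that, with probability tending to one:
\begin{itemize}
\item[(E1)] Every set $S$ of at most $\gamma N$ vertices, taken on the side of degree $\Delta' \in \{\Delta, 2\Delta\}$, has at least $(\Delta' - 2)|S|$ neighbors.
\item[(E2)] Every $u \subseteq F$ with $\gamma N \leq |u| \leq |F|/2$ satisfies $|H^T u| \geq \eta N$.
\end{itemize}
\end{lemma}

\begin{proof}
We use the configuration model, which gives a simple graph with probability bounded away from zero.
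For (E1), expose one by one the edges of a set of size $s$.
Each of them reaches a previously seen neighbor with probability at most $8\Delta s/N$.
This happens at least $2s$ times with probability at most $(8e\Delta^2 s/N)^{2s}$.
A union bound gives $2\sum_{1 \leq s \leq \gamma N} (64 e^3 \Delta^4 s/N)^s = o(1)$.

For (E2), fix $u$ of size $\beta |F|$ with $2\gamma \leq \beta \leq 1/2$, and let $\mu = \min(\beta\Delta, 1)$.
The half-edges of bits that are matched to $u$ form a uniform subset of density $\beta$.
This is an independent sample of rate $\beta$ conditioned on its most likely size, an event of probability at least $1/(\Delta N + 1)$.
In the independent sample, a bit has an even number of selected half-edges with probability
$$
\frac{1 + (1-2\beta)^\Delta}{2} \leq \frac{1 + e^{-2\beta\Delta}}{2} \leq e^{-\mu/2} .
$$
The last inequality holds because $t - \ln\cosh t$ is concave, increasing, and larger than $1/2$ at $t = 1$.
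Let $h$ be the binary entropy in natural units.
For large $\Delta$ we have $h(\beta) \leq \min(\ln 2, \beta \ln(e/\beta)) \leq 0.7\mu$.
The expected number of sets of this size that violate (E2) is thus at most
$$
(\Delta N + 1) \exp\big(N [\, 0.35\mu + h(\eta) - (1-\eta)\mu/2 \,]\big).
$$
Since $\mu \geq 2\gamma\Delta$, this is exponentially small when $\eta$ is small enough.
\end{proof}

From now on we assume (E1) and (E2).
A set $S$ as in (E1) has at least $(\Delta' - 4)|S|$ {\em unique neighbors}, which are vertices adjacent to exactly one element of $S$.
In particular, any $\gamma N$ rows or columns of $H$ are independent, and $d = \Theta(N)$.

\subsection{Covering radius}

The covering radius of these codes was shown to be logarithmic in \cite{DLB}.
To reach the exponent $1/3$, we need the base of the logarithm to be of order $\Delta$.
We use a weighted norm, as in the analysis of the small-set-flip decoder \cite{FGL}.

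\begin{prop} \label{prop:cov}
Let $\lambda = \Delta/4 - 1$.
An error of weight $1 \leq w \leq \gamma N/2$ with syndrome $\sigma$ is equivalent, up to a stabilizer, to an error inside $B_T(\sigma, 2\log_\lambda(2w) + 3)$.
\end{prop}

\begin{proof}
Choose an equivalent error $x$ that minimizes $\|x\| = |x \cap A^2| + 2|x \cap F^2|$, so that $\|x\| \leq 2w$.
Let $S_1 \subseteq A$ be the set of first coordinates of $x \cap A^2$, and let $S_2 \subseteq F$ be the set of second coordinates of $x \cap F^2$.
By (E1) and Hall's theorem, each vertex $v$ of $G$ can choose a neighbor $o(v)$ in such a way that every vertex of $S_1 \cup S_2$ is chosen by all but at most two of its neighbors.
Assign to each qubit and each check an $X$ generator, called its {\em owner}, by
$$
(a,a') \mapsto (a, o(a')), \qquad (f,f') \mapsto (o(f), f'), \qquad (f,a') \mapsto (o(f), o(a')),
$$
where $a, a' \in A$ and $f, f' \in F$.
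All but at most two of the checks of a qubit of $x$ have the same owner as this qubit.
The owners of the remaining checks are at distance two from its owner in $G \square G$.

The checks owned by a generator $g = (a, f')$ form the grid $o^{-1}(a) \times o^{-1}(f')$.
Each qubit owned by $g$ acts on one line of this grid, and the two types of qubits act on the two directions.
Suppose that $g$ owns $m$ qubits of $x \cap A^2$ and $m'$ qubits of $x \cap F^2$, and set $M(g) = m + 2m'$.
The generator $g$ has norm $4\Delta$, so $M(g) \leq 2\Delta$ by minimality of $x$.
The number of checks of the grid that are adjacent to exactly one of these $m + m'$ qubits is at least
$$
m(\Delta - 2) + m'(2\Delta - 2) - 2mm' \geq (\Delta - 2) M(g) - M(g)^2/4 \geq 2\lambda M(g) .
$$
Each of these checks is either in $\sigma$ or adjacent to a qubit of $x$ with a different owner.

Fix $q \in x$.
Let $M_j$ be the sum of $M(g)$ over the generators within distance $2j$ of the owner of $q$ in $G \square G$.
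If none of these generators owns a check of $\sigma$, then the previous count gives $2\lambda M_j \leq 2M_{j+1}$.
Since $1 \leq M_j \leq 2w$, one of them owns a check of $\sigma$ for $j = \lfloor \log_\lambda(2w) \rfloor$.
This check is within distance $2j + 3$ of $q$ in $G \square G$.

Finally, the distance from a qubit to a check is the same in $T$ as in $G \square G$.
Indeed, a shortest path avoids $A \times F$ if it moves the first coordinate first when $q \in A^2$, and the second coordinate first when $q \in F^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:expander}, item 1]
Let $x$ have weight $w \leq \gamma N/2$.
By Proposition~\ref{prop:cov}, the global rule stops after at most $2\log_\lambda(2w) + 4$ rounds.
A ball of radius $t$ in $G$ has $O((2\Delta^2)^{t/2})$ vertices.
For any valid correction $\tilde x$, both coordinate projections of $x + \tilde x$ thus have size
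$$
O\big(w^{1 + \log_\lambda(2\Delta^2)}\big) = O\big(w^{3 + O(1/\log\Delta)}\big).
$$
This is at most $\gamma N$ when $w \leq d^{1/3 - C/\log\Delta}$, for a large enough $C$.

It remains to see that $x + \tilde x$ is then a stabilizer, which is the distance argument of \cite{TZ}.
Write it as a pair of matrices $X \in \Z_2^{A \times A}$ and $Y \in \Z_2^{F \times F}$.
Its syndrome is trivial, so $HX = YH$.
The rows of $H$ indexed by the non-zero columns of $Y$ are independent, so $YHR = Y$ for some matrix $R$.
With $M = XR$, we get $HM = Y$ and $H(X + MH) = 0$.
The columns of $X + MH$ have weight at most $\gamma N$, so they vanish.
Hence $(X, Y) = (MH, HM)$, which is a stabilizer.
\end{proof}

\subsection{An error that defeats every rule}

Fix a bit $q$ and let $k = \lfloor \frac13 \log_\Delta N \rfloor$.
We first isolate a neighborhood of $q$ whose complement is still a good expander.
This closure operation is borrowed from proof complexity \cite{AHI}.

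\begin{lemma} \label{lemma:closure}
There is a set $J$ of $O((2\Delta^2)^k)$ checks, containing those within distance $2k+1$ of $q$, such that the following holds with $A' = A \setminus \cN(J)$.
\begin{enumerate}
\item Every check outside $J$ has all but at most two of its bits in $A'$.
\item If $u \subseteq F$ and $H^T u$ is disjoint from $A'$, then $u \subseteq J$ or $F \setminus u \subseteq J$.
\end{enumerate}
\end{lemma}

\begin{proof}
Start from the set $J_0$ of checks within distance $2k+1$ of $q$, whose size is $O((2\Delta^2)^k) = o(N)$.
Repeatedly add a check that has at least three bits in the neighborhood of the current set.
After $m \leq 2|J_0| + 1$ additions, (E1) gives
$$
(2\Delta - 2)(|J_0| + m) \leq 2\Delta |J_0| + (2\Delta - 3) m,
$$
that is $m \leq 2|J_0|$.
The process thus stops at a set $J$ of size at most $3|J_0|$ which satisfies item 1.

Since $\Delta$ is even, $u$ and $F \setminus u$ have the same image under $H^T$.
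For item 2, we may therefore assume that $|u| \leq |F|/2$.
We have $|H^T u| \leq |\cN(J)| = o(N)$, so $|u| < \gamma N$ by (E2).
Suppose that $u' = u \setminus J$ is not empty.
It has at least $(2\Delta - 4)|u'|$ unique neighbors, and at most $2|u'|$ of them lie outside $A'$.
A unique neighbor in $A'$ has no check in $J$, so it belongs to $H^T u$.
This is a contradiction.
\end{proof}

The solid piece has about $\sqrt{|J|}$ bits.
In a tree, it would be obtained by picking one child of each violated check.
Random choices give nearly the same bound in the presence of cycles.

\begin{lemma} \label{lemma:timer}
There is a set of bits $x_0 \ni q$ such that $Hx_0$ is disjoint from $J$ and $|x_0| = O(|J|^\theta)$, where $\theta = \log\Delta / \log(\Delta^2/3)$.
\end{lemma}

\begin{proof}
By (E1), every non-empty subset of $J$ contains a check that shares at most four bits with the other checks of this subset.
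We can thus order $J$ so that each check shares at most four bits with the earlier ones.
For each $f \in J$, choose a bit $a(f) \neq q$ of $f$ that belongs to no earlier check, uniformly and independently.
There are at least $2\Delta - 5$ choices.
Start from $\{q\}$, go through $J$ in order, and add $a(f)$ whenever $f$ is violated.
The resulting set $x_0$ satisfies all the checks of $J$.

If $a(f)$ is added, then $f$ ends an increasing chain $f_0, \dots, f_s = f$ in $J$ such that $q \in \cN(f_0)$ and $a(f_{j-1}) \in \cN(f_j)$ for all $j \geq 1$.
There are at most $\Delta^{s+1}$ chains with $s$ steps.
They can also be counted backwards.
Given $f_j$, the bit $a(f_{j-1})$ is one of at most four bits, and it determines $f_{j-1}$ as the first check containing it.
The expected number of chains with $s$ steps is therefore at most $|J| (4/(2\Delta - 5))^s \leq |J| (3/\Delta)^s$.
Consequently,
$$
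\mathbb{E}|x_0| \leq 1 + \sum_{s \geq 0} \min\big(\Delta^{s+1}, |J|(3/\Delta)^s\big) = O(|J|^\theta) . \qedhere
$$
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:expander}, item 2]
We have $|J| \leq N^{2/3 + O(1/\log\Delta)}$ and $\theta = 1/2 + O(1/\log\Delta)$, so $|x_0| \leq N^{1/3 + O(1/\log\Delta)}$.

Let us complete $x_0$ into a codeword.
The vector $Hx_0$ is orthogonal to every subset of $J$, and to $F$ because $\Delta$ is even.
By Lemma~\ref{lemma:closure}, it is orthogonal to every $u$ such that $H^T u$ vanishes on $A'$.
Hence $Hx_0 = Hy_1$ for some $y_1 \subseteq A'$.
The codeword $c = x_0 + y_1$ contains $q$, and we define $\ell$ and $z$ by Eq.~\eqref{eq:row}.

Let $G'$ be the subgraph induced by $A'$ and $F \setminus J$.
Its bits keep all their $\Delta$ checks.
The check set $u$ of a connected component of $G'$ is therefore non-empty, and $H^T u$ is disjoint from $A'$.
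Lemma~\ref{lemma:closure} forces $u = F \setminus J$, so $G'$ is connected.

In $G'$, small sets of bits expand by a factor $\Delta - 2$ and small sets of checks by a factor $2\Delta - 4$.
Since $(\Delta-2)(2\Delta-4) \geq \Delta^2$, every ball of radius $2k$ around a bit of $G'$ contains at least $\Delta^{2k}$ bits.
A random set of $\lceil 2N \ln N / \Delta^{2k} \rceil = O(N^{1/3} \log N)$ bits of $A'$ meets all these balls with positive probability.
Fix such a set, and add to it one neighbor in $A'$ of each check of $Hx_0$.
By Lemma~\ref{lemma:connect}, the result is contained in a linked set $W_1 \subseteq A'$ of size
$$
O\big(k (N^{1/3} \log N + |x_0|)\big) \leq N^{1/3 + O(1/\log\Delta)} .
$$

We have $\sigma(y_1) \subseteq \cN(W_1)$ and $y_1 \subseteq B_T(W_1, 2k)$.
All the bits within distance $2k+2$ of $q$ belong to $\cN(J)$, so $\dist_T(W_1, z) \geq 2k + 4$.
Proposition~\ref{prop:trap} applies with $m = 1$ and $r = 2k$.
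\end{proof}

\section{Decoding radius of codes with confinement} \label{sec:confinement}

Confinement is the property that small reduced errors have large syndromes.
It is the basis of single-shot error correction \cite{QVRC}.
Here it works against the decoder, because it makes logical errors easy to cover with a short wire.

\begin{lemma} \label{lemma:skeleton}
Let $c$ be a linked set of $d$ qubits with trivial syndrome, and let $\Gamma$ be the qubit graph restricted to $c$.
Let $\Phi$ be positive and non-decreasing, and assume that $|\sigma(X)| \geq \Phi(|X|)$ for every ball $X$ of radius less than $k$ in $\Gamma$.
Define $v(0) = 1$ and $v(j+1) = v(j) + \Phi(v(j))/\delta$.

Let $x_1 \subseteq c$ be non-empty and let $y_1, \dots, y_m$ be the components of $\Gamma \setminus x_1$.
Then there are non-empty linked sets $W_j \subseteq y_j$, containing all the qubits of $y_j$ adjacent to $x_1$, such that
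$$
y_j \subseteq B_T(W_j, 4k)
\qquad \text{and} \qquad
\sum_j |W_j| \leq (4k+1) \Big( \frac{d}{v(k)} + \delta^2 |x_1| \Big).
$$
\end{lemma}

\begin{proof}
Each check violated by a ball of $\Gamma$ acts on a qubit of the next sphere, because $c$ has trivial syndrome.
By induction, the balls of radius $k$ have at least $v(k)$ qubits.
A maximal set $S$ of qubits at pairwise distance greater than $2k$ in $\Gamma$ thus has size at most $d/v(k)$.
Let $S_j$ be the set of qubits of $y_j$ that are in $S$ or are adjacent to $x_1$.
A shortest path from a qubit of $y_j$ to $S$ reaches $S_j$ within $2k$ steps, without leaving $y_j$.
Apply Lemma~\ref{lemma:connect} to $S_j$ in $y_j$.
\end{proof}

If $\Phi$ is unbounded then $v(k)/k \to \infty$, and if $\Phi$ is linear then $v$ grows exponentially.

\subsection{Hypergraph product codes}

\begin{prop} \label{prop:product}
Consider the hypergraph products with themselves of a family of bounded degree graphs, and assume that $d \to \infty$ is the distance of $\Ker H$.
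Assume that $|Hx| \geq \Phi(|x|)$ whenever $1 \leq |x| \leq \sqrt d$, for a fixed positive non-decreasing function $\Phi$.
If $\Phi$ is unbounded, some error of weight $o(d)$ defeats every synchronous rule.
If $\Phi$ is linear, this weight can be taken to be $O(d^{1-\varepsilon})$ for some $\varepsilon > 0$.
\end{prop}

\begin{proof}
Let $c$ be a non-zero codeword of minimum weight, which is necessarily linked.
Fix $q \in c$ and define $\ell$ and $z$ by Eq.~\eqref{eq:row}.
Let $k = \lfloor \varepsilon_0 \log d \rfloor$, with $\varepsilon_0$ small enough for the balls of radius $4k+3$ in $G$ to have at most $\sqrt d$ vertices.
Apply Lemma~\ref{lemma:skeleton} to $x_1 = c \cap B_G(q, 4k+3)$.

Distinct components $y_j$ share no check, so the sets $\cN(W_j)$ are disjoint.
A check violated by $y_j$ also acts on $x_1$, so it belongs to $\cN(W_j)$.
Proposition~\ref{prop:trap} applies with $x_0 = x_1$ and $r = 4k$.
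It gives an error of weight $O(kd/v(k) + k\sqrt d)$.
\end{proof}

The expanders used in \cite{LTZ} satisfy the hypothesis with a linear $\Phi$ on both sides.
No synchronous rule therefore has linear decoding radius on any of these quantum expander codes.

\subsection{Hyperbolic codes}

Fix a closed hyperbolic manifold of dimension $D$ with a cellulation by polytopes.
Consider finite covers $\cM$ with the lifted cellulations, and place the $n$ qubits on the $i$-cells, with $2 \leq i \leq D-1$.
Assume that the codes encode at least one qubit and that the injectivity radius is $\Omega(\log n)$, as for the codes of Guth and Lubotzky \cite{GL}.

\medskip
We rely on three standard facts, whose constants depend only on the base cellulation.
Distances in $T$ and in $\cM$ are comparable.
A chain in $\cM$ can be deformed into the cellulation, or into its dual, by moving points a bounded distance.
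Finally, a cellular $(i-1)$-cycle $\zeta$ of $\mathbb{H}^D$ bounds a cellular chain of weight $O(|\zeta|)$, as one sees by taking a geodesic cone and applying the deformation theorem \cite{FF}.

\medskip
Our conclusion for these codes is weaker than defeat.
It still shows that the decoding radius of every rule is polynomially smaller than $d$.

\begin{prop}
For such a family, there are $\varepsilon > 0$ and an error of weight $O(d^{1-\varepsilon})$ such that, for every rule, at least half of the valid corrections in the final set are wrong.
\end{prop}

\begin{proof}
Let $c$ be a non-trivial logical error of weight $d$.
It is linked by minimality.
Let $p$ be a point of $c$, and let $R = \varepsilon_0 \log d$ with $\varepsilon_0$ so small that the injectivity radius exceeds $10R$.
We use normal coordinates $e_1, \dots, e_D$ on the ball of radius $4R$ around $p$.
In these coordinates, hyperbolic distances are at least Euclidean distances.

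Let $\mathcal D$ be the disk of radius $R$ centered at $0$ in the span of $e_1, \dots, e_i$.
Let $\Sigma$ be the sphere of radius $R$ centered at $Re_i$ in the span of $e_i, \dots, e_D$.
They meet once, transversally.
Let $\Omega$ be the union of $\partial \mathcal D$, of the segment from $-Re_i$ to $-3Re_i$, and of the sphere of radius $3R$ around $p$.
This set is connected.
It is at distance at least $R$ from $\Sigma$: for $u \in \partial\mathcal D$ and $u' \in \Sigma$ we have $|u - u'|^2 = R^2 + 2(R - u_i)u'_i \geq R^2$, and the other cases are immediate.

Deform $\mathcal D$ into an error $x_0$, and $\Sigma$ into a dual cycle $z$.
Then $\langle x_0, z \rangle = 1$.
Moreover $z$ is a sum of $Z$ checks, because $\Sigma$ bounds.

Let $x_1$ be the set of cells of $c$ that meet the ball of radius $3R$.
Its boundary lies within bounded distance of the sphere of radius $3R$.
Since $1 \leq i-1 \leq D-2$, it bounds a chain $x_2$ within bounded distance of this sphere.
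The cycle $x_1 + x_2$ lies in a ball, so $c' = c + x_1 + x_2$ is a non-trivial logical error.

Let $W_0$ be a linked set, within bounded distance of $\Omega$, which contains $x_2$, the qubits of $c \setminus x_1$ adjacent to $x_1$, and a neighbor of each check of $\sigma(x_0)$.
Let $k = \lfloor \varepsilon_1 R \rfloor$ for a small constant $\varepsilon_1$.
A ball $X$ of radius less than $k$ in the qubit graph of $c$ lifts to $\mathbb H^D$.
The linear filling inequality and the minimality of $c$ then give $|X| = O(|\sigma(X)|)$.
Thus Lemma~\ref{lemma:skeleton} applies to $c$ and $x_1$ with a linear $\Phi$, and it provides sets $W_1, \dots, W_m$.
The union $W = W_0 \cup \dots \cup W_m$ is linked, $c' \subseteq B_T(W, 4k)$, and $\dist_T(W, z) \geq 4k + 3$ if $\varepsilon_1$ is small enough.

Apply Lemma~\ref{lemma:wire} to $W$ and $x_0$, and let $x = x_0 + u$.
If $\varepsilon_0$ is small enough, then
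$$
|x| \leq e^{O(R)} + R\, d\, e^{-\Omega(R)} = O(d^{1-\varepsilon}).
$$
There is a single cluster, so $\cE_t = B_T(\sigma, t)$ for every rule.
We have $\langle x, z \rangle = 1$, and this value depends only on the syndrome.
Hence every valid correction meets $z$, and there are at least $4k+2$ rounds.
The interior of the final set then contains $c'$.
The valid corrections come in pairs $\tilde x, \tilde x + c'$, and at most one member of each pair is right.
\end{proof}

\section{Conclusion}

We determined the best decoding radius of a Union-Find decoder, up to a constant factor for toric codes with $2 \leq i \leq D-1$, and up to $O(1/\log\Delta)$ in the exponent for random quantum expander codes.
In both cases the loss comes from one feature of the algorithm: a whole cluster keeps growing as long as some part of it is unresolved.

\medskip
A decoder can only avoid our examples by giving up this feature.
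It may grow only a part of a cluster, as in \cite{KLW, LSD}, or apply corrections before the cluster is valid, as in \cite{MGA}.
Our bounds do not apply to such decoders.

\medskip
Some questions remain.
We did not determine the exponent for hyperbolic codes, or for quantum expander codes of small degree.
Our counterexample to the threshold of the global rule uses correlated errors, and it does not settle the case of independent noise.

\end{document}
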